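# Dropout Itself Preserves Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout makes training random, so it is natural to hope that it also makes training private. The obstacle is that dropout noise is discrete and multiplicative: neighboring data sets lead to models with different supports. Known private dropout algorithms for regression and neural networks therefore add further noise.

We show that this is unnecessary. Stochastic gradient descent (SGD) with Bernoulli dropout and a decaying learning rate is $(\epsilon,\delta)$-differentially private once its last iterate is rounded to finite precision. The masks are the only secret randomness. The result covers smooth generalized linear models and non-convex one-hidden-layer networks whose losses and activations have slopes bounded away from zero. It holds for every data set with $\pm$-valued features. For general bounded features it needs only a lower bound on the diagonal of the second moment matrix.

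For convex models with $p$ features and $n\ge\tilde\Omega(p/\epsilon^2)$ records, the algorithm minimizes the dropout objective at the rate $\sqrt{p\ln(1/\delta)}/(\epsilon n)$, which is optimal up to the logarithmic factor. With a tuned dropout rate, its true excess population risk is $O(1/\sqrt n)+\tilde O(1/(\epsilon^2n))$. We also show that rounding is necessary, and that our limit on the number of steps has the right dependence on $n$, $p$ and the dropout rate.

## 1 Introduction

Dropout [12] switches off a random set of units at each training step. Private SGD [1, 4] also randomizes each step, by adding Gaussian noise. If the first kind of randomness could replace the second, then a procedure already used for regularization would protect the training data as well.

Jain, Kulkarni, Thakurta and Williams [14] raised this possibility and confirmed it for linear losses over the simplex, where the output is a single vertex. For generalized linear models (GLMs) they added Gaussian noise to the trained model. They argued that dropout alone cannot suffice, because the support of the output depends on the data. Xiao, Wan and Devadas [18] make a similar objection.

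The objection is correct for a model released with infinite precision. We show that it fails when the model is released with logarithmically many bits per weight.

***Privacy from the masks alone.*** Consider a network with $p$ inputs and $m$ hidden units, trained for $T$ steps with input dropout rate $q$. Once $T$ exceeds an explicit threshold, the rounded last iterate is private with
$$\epsilon=O\left(\frac1n\sqrt{\frac{mpT\ln(1/\delta)}{q\Lambda}}\right),$$
where $\Lambda$ is the smallest normalized second moment of a feature (Theorem 3). This is the order of the usual guarantee for Gaussian noise of variance $q\Lambda/(mp)$ per coordinate. The data matrix may have rank one, and the adversary may know which record was used at each step.

***Excess risk.*** For convex GLMs, the permitted number of steps is enough to reach the optimal private optimization rate. A smaller dropout rate gives a guarantee for the true population risk (Theorem 9). Outside least squares, the risk bounds of [14] concern only the dropout objective.

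***Technique.*** We run the algorithm on two neighboring data sets and bias the masks of the second run slightly, so that it follows the first. Since masks are discrete, the runs never meet. However, their distance stays within a small multiple of the *current* learning rate. It therefore becomes negligible as the learning rate decays, and rounding removes it. The privacy loss is the likelihood ratio of the biased masks.

***Scope.*** We drop the output unit as well as the input and hidden units, which amounts to a secret coin for skipping each step. The results require $n\gtrsim p/\epsilon^2$, and they do not cover non-smooth models or losses whose slope vanishes. For deeper networks we obtain only a conditional guarantee (Section 2.4).

**Paper organization.** Section 2 proves the privacy guarantee. Section 3 gives the risk bounds and discusses related work. Section 4 proves the two limitations.

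## 2 Privacy of dropout for neural networks

***Problem setting.*** A data set $D$ consists of $n\ge2$ records $z_i=(x_i,y_i)$, where $x_i\in\mathbb R^p$ and $\|x_i\|_\infty\le1/\sqrt p$. Two data sets are neighbors if they differ in one record. As in [14], the relevant statistic is
$$\Lambda(D)=\min_{i^*\in[n]}\ \min_{j\in[p]}\ \frac pn\sum_{i\ne i^*}x_i(j)^2 .$$
If all features lie in $\{\pm1/\sqrt p\}$, then $\Lambda(D)=1-1/n\ge1/2$.

***Neural network architecture.*** We use the architecture of [14], with one hidden layer and fixed output weights. The parameter $\theta\in\mathbb R^{m\times p}$ has rows $\theta_k$, and $d=mp$. It lies in a closed convex set $\mathcal C$ on which $\|\theta\|\le R$. Matrix norms are Frobenius norms. For an activation $\phi$, fixed signs $\alpha_k\in\{\pm1\}$, an input $v$ and a hidden mask $c\in\{0,1\}^m$, let
$$f_\theta(v,c)=\frac1{\sqrt m}\sum_{k=1}^m c_k\alpha_k\,\phi(\langle\theta_k,v\rangle).$$
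The loss is $\ell(f;y)$. A *convex GLM* is the case $m=1$, $\alpha_1=1$, $\phi(u)=u$, with $\ell$ convex in its first argument.

**Assumption 1 (Slopes and smoothness).** There are constants $0<\gamma\le1$ and $\beta,R\ge1$ with the following property. At every argument arising from $\theta\in\mathcal C$, $\|v\|\le2$ and arbitrary $c,y$, the functions $\ell$ and $\phi$ are twice differentiable, and
$$\gamma\le|\ell'|,|\phi'|\le1,\qquad|\ell''|,|\phi''|\le\beta .$$

Linear losses, logistic regression, and tanh networks with logistic loss all satisfy this, with $\gamma$ depending only on $R$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma,\beta,R$.

***Dropout heuristic.*** A mask $\omega=(b,c,o)$ consists of independent bits. Each input bit $b_j$ is $0$ with probability $q\in(0,1/2]$. The hidden bits $c_k$ and the output bit $o$ are uniform. Let $P$ denote the law of $\omega$, and put
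$$\tilde x(j)=\frac{b_j\,x(j)}{1-q},\qquad g(\theta;z,\omega)=o\,\nabla_\theta\,\ell(f_\theta(\tilde x,c);y).$$
The learning rate decays from order $\eta$ to $\eta e^{-L}$:
$$\eta_t=\eta\,e^{-1/u_t},\qquad u_t=\frac{T-t}{T}+\frac1L. \tag{1}$$

> **Algorithm 1: Dropout gradient descent with finite-precision output**
>
> **Input:** data set $D$, public starting point $\theta_1\in\mathcal C$, steps $\eta_t$, mesh $h$.
>
> 1. For $t=1,\dots,T-1$, draw $I_t$ uniformly from $[n]$ and $\omega_t\sim P$. Set $\theta_{t+1}=\Pi_{\mathcal C}\big(\theta_t-\eta_t\,g(\theta_t;z_{I_t},\omega_t)\big)$.
> 2. Draw a grid offset $U$ uniformly from $[0,1)$. Round each entry of $\theta_T$ to the nearest point of $h(\mathbb Z+U)$. Let $\hat\theta$ be the projection of the result onto $\mathcal C$.
> 3. **Output** $\hat\theta$, $U$ and $I_1,\dots,I_{T-1}$.

The indices and the offset are released, so all privacy comes from the masks.

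**Definition 2 (Differential privacy [7, 14]).** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-private at $D$* if, for every neighbor $D'$ and every event $\mathcal E$,
$$\Pr[\mathcal A(D)\in\mathcal E]\le e^\epsilon\Pr[\mathcal A(D')\in\mathcal E]+\delta,$$
and the same holds with $D$ and $D'$ exchanged. It is *$(\epsilon,\delta)$-differentially private* if this holds at every $D$.

Privacy at $D$ is called local differential privacy in [14]. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

**Theorem 3 (Dropout is private).** *Under Assumption 1 there is a constant $C_0$ with the following property. Let $m\le p$, $\Lambda\in(0,1]$, $\eta\le1/(8\beta)$, $L\ge C_0\ln(nd/\delta)$ and $h=e^{-L/2}$. Put $\chi=0$ for a convex GLM and $\chi=1$ otherwise. If*
$$\frac{n\,m\,L\,(L^2+\chi\eta T)}{\sqrt\Lambda}\ \le\ T\ \le\ \frac{\epsilon^2n^2q\Lambda}{C_0\,mp\ln(3/\delta)}, \tag{2}$$
*then Algorithm 1 with schedule (1) is $(\epsilon,\delta)$-private at every $D$ with $\Lambda(D)\ge\Lambda$. In particular, taking $\Lambda=1/2$, it is $(\epsilon,\delta)$-differentially private on the feature domain $\{\pm1/\sqrt p\}^p$.*

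The upper limit in (2) is an early stopping rule. The lower limit gives the masks enough steps to erase the fine-scale trace of a record. For a convex GLM with constant $q$ and $\Lambda$, the range is nonempty once $n=\tilde\Omega(p/\epsilon^2)$.

For a network with constant $q$ and $\Lambda$, fix the training time $\tau=\eta T$ and take the smallest permitted $T$. Then (2) holds with
$$\epsilon=\tilde O\Big(m\sqrt{p(1+\tau)/n}\Big)$$
whenever this is at most $1$. The dependence on $\tau$ is a square root, although the loss is non-convex and two runs with identical masks may separate exponentially fast.

### 2.1 Steering one run toward another

This subsection does not use the architecture. Let $g$ be any update rule on a closed convex set $\mathcal C\subseteq\mathbb R^d$, driven by a mask with finitely many values and law $P$. Assume that $\|g\|\le G$ and that $g$ is $H$-Lipschitz in $\theta$. Put $\mu=0$ if, for every record and mask and all $\theta,\theta'\in\mathcal C$,
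$$\langle\theta-\theta',\,g(\theta)-g(\theta')\rangle\ge\|g(\theta)-g(\theta')\|^2/H. \tag{3}$$
Otherwise put $\mu=H$.

**Definition 4 (Steerability).** Let $0<\sigma\le G\le\rho$. A data set is *$(\sigma,\rho)$-steerable* if the following holds for every $i^*\in[n]$, $\theta\in\mathcal C$, unit vector $e$ and $\kappa\in(0,\sigma^2/G]$.

For each $i$ there is a coupling $(\omega,\tilde\omega)$ in which $\omega\sim P$ and $\tilde\omega$ has density $1+\xi_i$ with respect to $P$. For $i=i^*$ it has $\tilde\omega=\omega$. If $I$ is uniform on $[n]$ and $J=g(\theta;z_I,\tilde\omega)-g(\theta;z_I,\omega)$, then
$$\mathbb E\langle e,J\rangle\ge\kappa,\qquad\mathbb E\|J\|^2\le\rho\kappa, \tag{4}$$
$$\mathbb E_I\mathbb E_P\,\xi_I^2\le\kappa^2/\sigma^2,\qquad|\xi_i|\le G\kappa/\sigma^2. \tag{5}$$

Thus a drift of $\kappa$ in any direction costs as much as it would under Gaussian noise of variance $\sigma^2$. The parameter $\rho$ measures how coarse the available corrections are.

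**Theorem 5 (Steerability implies privacy).** *Let $D$ be $(\sigma,\rho)$-steerable, and let $1/H\ge\eta_1\ge\dots\ge\eta_T>0$. Define*
$$\zeta=\max_{t<T}\Big(\ln\frac{\eta_t}{\eta_{t+1}}+2\mu\eta_t\Big),\qquad r=10\rho\ln\frac{9T}\delta,\qquad\kappa=32\Big(\frac Gn+\zeta r\Big).$$
*Algorithm 1 is $(\epsilon,\delta)$-private at $D$ provided that*
$$4\kappa\max\left\{\frac{\sqrt{T\ln(3/\delta)}}\sigma,\ \frac{G\ln(3/\delta)}{\sigma^2}\right\}\le\epsilon\qquad\text{and}\qquad h\ge\frac{3\sqrt d\,r\,\eta_T}\delta. \tag{6}$$

*Proof.* Let $D'$ differ from $D$ at position $i^*$. Conditions (4) and (5) do not involve that record, so the argument is symmetric in $D$ and $D'$. By (6), we have $\kappa\le\sigma^2/G\le G$ and $\zeta\le1$.

**Step 1: the coupling.** We construct runs $\theta_t$ on $D$ and $\theta_t'$ on $D'$ with the same starting point, indices and offset. Let $\Delta_t=\theta_t-\theta_t'$.

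At step $t$, apply Definition 4 at the point $\theta'_t$, with direction $e=-\Delta_t/\|\Delta_t\|$ and strength $\kappa$. If $\Delta_t=0$, use any fixed direction. The first run uses $\omega_t$ and the second uses $\tilde\omega_t$. Call the joint law $\mathbb Q$. Under $\mathbb Q$, the first run is exactly Algorithm 1 on $D$.

**Step 2: the runs stay close.** Put
$$X_t=\|\Delta_t\|/\eta_t,\qquad Y_t=\sqrt{X_t^2+16\rho^2}.$$
Suppose $I_t\ne i^*$, and let $w=g(\theta_t;z_{I_t},\omega_t)-g(\theta'_t;z_{I_t},\omega_t)$. Projection is nonexpansive, so
$$\begin{aligned}
\|\Delta_{t+1}\|^2&\le\|\Delta_t-\eta_tw+\eta_tJ\|^2\\
&\le\|\Delta_t\|^2-2\eta_t\langle\Delta_t,w\rangle+2\eta_t^2\|w\|^2+2\eta_t\langle\Delta_t,J\rangle+2\eta_t^2\|J\|^2\\
&\le\eta_t^2\Big((1+4\mu\eta_t)X_t^2-2X_t\langle e,J\rangle+2\|J\|^2\Big).
\end{aligned}\tag{7}$$
The last line uses $\eta_t\le1/H$, together with (3) if $\mu=0$ and the Lipschitz bound otherwise. If $I_t=i^*$, then $\|\Delta_{t+1}\|\le\eta_t(X_t+2G)$.

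Define
$$Z=\begin{cases}\big(\|J\|^2-X_t\langle e,J\rangle\big)/Y_t,&I_t\ne i^*,\\ 2G,&I_t=i^*.\end{cases}$$
Since $\|J\|\le2G\le Y_t/2$, we have $|Z|\le\frac32\|J\|$ in the first case. In both cases $|Z|\le3G$. Concavity of the square root, or the triangle inequality when $I_t=i^*$, gives
$$Y_{t+1}\le\frac{\eta_t}{\eta_{t+1}}\big((1+2\mu\eta_t)Y_t+Z\big)\le Y_t+Z+(e^\zeta-1)(Y_t+3G)\le Y_t+Z+4\zeta Y_t .$$

Condition on the past and suppose $Y_t\le r$. If $X_t\ge4\rho$, then $(X_t-\rho)/Y_t\ge1/2$, and (4) gives
$$\mathbb EZ+4\zeta r\le\frac{2G}n+4\zeta r-\frac\kappa2\le-\frac{3\kappa}8,\qquad
\mathbb EZ^2\le\frac{4G^2}n+\frac94\rho\kappa\le\frac52\rho\kappa .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E\exp\Big(\frac{Y_{t+1}-Y_t}{10\rho}\Big)\le\exp\Big(\frac{-3\kappa/8+\kappa/4}{10\rho}\Big)\le1 .$$
If instead $X_t<4\rho$, then $Y_{t+1}\le6\rho+3G+\kappa/8\le10\rho$.

Stop the process when $Y_t$ first exceeds $r$. The expectation of the stopped value of $\exp(Y_t/10\rho)$ starts below $3$ and increases by less than $3$ per step. By Markov's inequality,
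$$\mathbb Q\big[\|\Delta_T\|>r\eta_T\big]\le3T\exp(-r/10\rho)=\delta/3 .$$
Two numbers at distance $a$ are rounded differently with probability at most $a/h$ over $U$. When $\|\Delta_T\|\le r\eta_T$, the outputs therefore differ with probability at most $\sqrt d\,r\eta_T/h\le\delta/3$. In total, the outputs differ with $\mathbb Q$-probability at most $2\delta/3$.

**Step 3: the cost of steering.** Define another law $\mathbb P$ on the same histories. At each step, draw $I_t$ uniformly and $\tilde\omega_t\sim P$. Then draw $\omega_t$ from its conditional law given $\tilde\omega_t$ in the coupling of Step 1. Under $\mathbb P$, the second run is exactly Algorithm 1 on $D'$. Moreover,
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{t<T}\big(1+\xi^{(t)}(\tilde\omega_t)\big),$$
where $\xi^{(t)}$ is the function $\xi_{I_t}$ used at step $t$.

Let $s=2\ln(3/\delta)/\epsilon\ge1$. By (5) and (6), $(s+1)|\xi^{(t)}|\le1$. Since $\xi^{(t)}$ has mean zero under $P$, conditionally on the past we have
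$$\mathbb E_{\mathbb Q}(1+\xi^{(t)})^s=\mathbb E_{\mathbb P}(1+\xi^{(t)})^{s+1}\le\mathbb E_{\mathbb P}\exp\big((s+1)\xi^{(t)}\big)\le\exp(4s^2\kappa^2/\sigma^2).$$
Markov's inequality and (6) now give
$$\mathbb Q\Big[\frac{d\mathbb Q}{d\mathbb P}>e^\epsilon\Big]\le\exp\Big(-s\epsilon+\frac{4s^2T\kappa^2}{\sigma^2}\Big)\le\frac\delta3 .$$
Hence, for every event $\mathcal E$,
$$\Pr[\mathcal A(D)\in\mathcal E]\le\mathbb Q[\text{second output}\in\mathcal E]+\frac{2\delta}3\le e^\epsilon\Pr[\mathcal A(D')\in\mathcal E]+\delta.\qquad\blacksquare$$

### 2.2 Dropout masks can be steered

We return to the network. Its update has the form $g=o\,\Gamma(\tilde x,c)\,\tilde x^{\mathsf T}$, where
$$\Gamma(v,c)_k=m^{-1/2}\,\ell'(f_\theta(v,c);y)\,c_k\alpha_k\,\phi'(\langle\theta_k,v\rangle).$$
The vector $\Gamma$ is the gradient of the loss with respect to the pre-activations $\theta v$. By Assumption 1, it has norm at most $1$ and is $2\beta$-Lipschitz in $\theta v$. Since $\|\tilde x\|\le2$, we may take $G=2$ and $H=8\beta$. A convex GLM satisfies (3), because $\ell'$ is nondecreasing and $\beta$-Lipschitz.

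The hidden mask spreads $\Gamma$ over all directions. For fixed $v$ and $w\in\mathbb R^m$,
$$\mathbb E_c\langle\Gamma(v,c),w\rangle^2\ge\frac{\gamma^2}m\operatorname{Var}_c\Big(\sum_kc_k\alpha_k\phi'(\langle\theta_k,v\rangle)w_k\Big)\ge\frac{\gamma^4}{4m}\|w\|^2. \tag{8}$$

**Lemma 6.** *Under Assumption 1, if $m\le p$ and $\Lambda(D)\ge\Lambda$, then $D$ is $(\sigma,\rho)$-steerable with*
$$\sigma^2=\Omega\Big(\frac{q\Lambda}{mp}\Big),\qquad\rho=O\Big(\frac m{\sqrt\Lambda}\Big).$$

The important feature is that $\rho$ does not depend on $p$. We achieve this by steering mainly with single input bits, each of which changes the gradient by $O(1/\sqrt p)$. Flipping an input bit also changes the forward pass. Rare flips of the output bit compensate for this.

*Proof.* Fix $i^*$, $\theta$, $\kappa$, and a direction $e\in\mathbb R^{m\times p}$ of norm one with columns $e_j$. Put
$$A=2\beta R,\qquad K=\frac{128A^2m}{\gamma^4p},\qquad M=\frac1q+2K .$$
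Consider a record $(x,y)$ at a position other than $i^*$. Write $x_j=x(j)$, and let $x^{\setminus j}$ be $x$ with coordinate $j$ set to zero. Define
$$\psi=\langle\Gamma(\tilde x,c),e\tilde x\rangle,\qquad a_j=\langle\Gamma(x^{\setminus j},c),e_j\rangle\,x_j .$$
Then $\langle e,g\rangle=o\psi$, $|\psi|\le2$ and $\sum_j|a_j|\le1$. The $a_j$ depend on the mask only through $c$. Let
$$S=\mathbb E\sum_ja_j^2,\qquad S'=\mathbb E\psi^2,\qquad N=\sum_j\|e_j\|^2x_j^2,\qquad N'=\mathbb E\|e\tilde x\|^2 .$$
By (8) and the independence of the input bits,
$$S\ge\frac{\gamma^4N}{4m},\qquad S'\ge\frac{\gamma^4N'}{4m},\qquad N'\ge qN. \tag{9}$$

**Effect of one input bit.** Fix $j$, and let superscripts $0$ and $1$ indicate the value of $b_j$. Then
$$\psi^1-\psi^0=\frac{a_j}{1-q}+\varepsilon_j,\qquad
\varepsilon_j=\frac{x_j\langle\Gamma^0-\Gamma(x^{\setminus j},c),e_j\rangle}{1-q}+\langle\Gamma^1-\Gamma^0,e\tilde x^1\rangle .$$
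Let $\theta^{(j)}$ be the $j$-th column of $\theta$. The Lipschitz bound on $\Gamma$ gives
$$\mathbb E\|\Gamma^0-\Gamma(x^{\setminus j},c)\|^2\le\frac{2qA^2}p,\qquad\|\Gamma^1-\Gamma^0\|\le\frac{4\beta\|\theta^{(j)}\|}{\sqrt p}. \tag{10}$$
Also $\mathbb E\|e\tilde x^1\|^2\le2N'$, since $\Pr[b_j=1]\ge1/2$. With (9), this yields
$$\sum_j\mathbb E\varepsilon_j^2\le\frac{16A^2(qN+N')}p\le\frac{32A^2N'}p\le KS'. \tag{11}$$

**The coupling.** Let $0<\lambda\le1/M$, to be chosen below. Given $\omega$, obtain $\tilde\omega$ by making at most one of the following moves.

- *Input move $j$.* If $o=1$ and $b_j\ne\mathbf 1\{a_j>0\}$, flip $b_j$ with probability $\lambda|a_j|/\pi_j$. Here $\pi_j\in\{q,1-q\}$ is the $P$-probability of the current value of $b_j$.
- *Output move.* If $o\ne\mathbf 1\{\psi>0\}$, flip $o$ with probability $\lambda K|\psi|$.

These probabilities sum to at most $\lambda M\le1$. Subtracting outflow from inflow at each mask shows that $\tilde\omega$ has density $1+\xi$, where
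$$\xi=\lambda\Big(o\sum_ja_j\frac{b_j-(1-q)}{q(1-q)}+K(2o-1)\psi\Big).$$
Given $c$, the summands are independent and centered. Therefore
$$|\xi|\le\lambda M,\qquad\mathbb E_P\,\xi^2\le2\lambda^2(S/q+K^2S')\le2\lambda^2M(S+KS'). \tag{12}$$

**Drift.** Given $c$ and the other input bits, input move $j$ has probability $\lambda|a_j|/2$. When it occurs, $\langle e,J\rangle\ge|a_j|-|\varepsilon_j|$. Given $(b,c)$, the output move has probability $\lambda K|\psi|/2$, and then $\langle e,J\rangle=|\psi|$. Using $2|a_j\varepsilon_j|\le a_j^2+\varepsilon_j^2$ and (11),
$$\mathbb E\langle e,J\rangle\ge\frac\lambda4(S-KS')+\frac\lambda2KS'=\frac\lambda4(S+KS'). \tag{13}$$

**Size of the corrections.** By (10), an input move has $\|J\|\le(2+4A)/\sqrt p\le6A/\sqrt p$. An output move has $\|J\|\le2$. By Cauchy–Schwarz,
$$\mathbb E\|J\|^2\le18\lambda A^2\sqrt{S/p}+2\lambda K\sqrt{S'}\le\lambda\Big(\frac{18A^2}{\sqrt p}+2\sqrt K\Big)\sqrt{S+KS'}. \tag{14}$$

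**Averaging over records.** Let $V=\frac1n\sum_{i\ne i^*}(S_i+KS_i')$. By (9) and the definition of $\Lambda(D)$,
$$V\ge V_0:=\frac{\gamma^4\Lambda}{4mp}.$$
Choose $\lambda=4\kappa/V$ and $\sigma^2=V_0/(32M)$. Then $\lambda M\le\kappa/(8\sigma^2)\le1$, so the coupling is valid.

Averaging (12) proves (5), and averaging (13) proves the first part of (4). Averaging (14) and applying Jensen's inequality proves the second part, with
$$\rho=\frac4{\sqrt{V_0}}\Big(\frac{18A^2}{\sqrt p}+2\sqrt K\Big)=O\Big(\frac m{\sqrt\Lambda}\Big).$$
Clearly $\sigma\le2\le\rho$. Finally, $m\le p$ implies $M=O(1/q)$, which gives the bound on $\sigma^2$. $\blacksquare$

*Proof of Theorem 3.* We apply Theorem 5 with Lemma 6. Schedule (1) satisfies $\ln(\eta_t/\eta_{t+1})\le L^2/T$, so
$$\zeta=O\big((L^2+\chi\eta T)/T\big).$$
Since $T\le n^2$, we have $r=O(mL/\sqrt\Lambda)$. The lower limit in (2) then gives $\zeta r=O(1/n)$, and hence $\kappa=O(1/n)$.

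By the upper limit in (2),
$$\frac{T\ln(3/\delta)}{\sigma^2n^2}=O(\epsilon^2/C_0).$$
Since $T\ge n$, this controls both terms of the maximum in (6) when $C_0$ is large.

Finally, $r=O(T/n)=O(n)$ and $\eta_T\le e^{-L}$. Thus $h=e^{-L/2}$ satisfies (6) when $C_0$ is large. $\blacksquare$

### 2.3 From privacy at $D$ to differential privacy

For general bounded features, $\Lambda(D)$ may be small. As in [14], we handle this by propose-test-release [8]. Only the scalar used in the test is perturbed.

**Corollary 7.** *Take the parameters of Theorem 3. Run Algorithm 1 if*
$$\Lambda(D)+\mathrm{Lap}\Big(\frac1{\epsilon n}\Big)\ge\Lambda+\frac{\ln(1/\delta)}{\epsilon n},$$
*and output "failure" otherwise. This procedure is $(2\epsilon,\delta)$-differentially private. It runs Algorithm 1 with probability at least $1-\delta$ whenever $\Lambda(D)\ge\Lambda+2\ln(1/\delta)/(\epsilon n)$.*

*Proof.* The statistic $\Lambda(D)$ has sensitivity at most $1/n$, so the test is $(\epsilon,0)$-private. Fix an ordered pair of neighbors $D,D'$. If $\Lambda(D)\ge\Lambda$, the privacy inequality follows by composing the test with Theorem 3. Otherwise the test passes on $D$ with probability at most $\delta$, and privacy of the test covers the failure output. The last claim is the Laplace tail bound. $\blacksquare$

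### 2.4 Application: other architectures

A variance bound alone implies steerability, with a larger $\rho$.

**Lemma 8.** *In the setting of Section 2.1, suppose that for every $i^*$, $\theta\in\mathcal C$ and unit vector $e$,*
$$V:=\frac1n\sum_{i\ne i^*}\operatorname{Var}_\omega\langle e,g(\theta;z_i,\omega)\rangle\ge v^2>0 .$$
*Then $D$ is $(v/\sqrt2,\ 2G^2/v)$-steerable.*

*Proof.* For $i\ne i^*$, let $\xi_i=(\kappa/V)\langle e,g-\mathbb E_\omega g\rangle$, and couple the masks maximally. Then $\mathbb E\langle e,J\rangle=\kappa$, $\mathbb E\xi_I^2=\kappa^2/V$ and $|\xi_i|\le2G\kappa/v^2$. The masks differ with probability $\frac12\mathbb E|\xi_I|\le\kappa/(2v)$, and $\|J\|\le2G$. $\blacksquare$

This covers networks with $m>p$. Indeed $\operatorname{Var}(o\psi)\ge S'/4$, so (9) gives $v^2=\gamma^4q\Lambda/(16mp)$.

It also covers a smooth model of any depth with bounded gradients, if each coordinate of the update is dropped independently with probability $1/2$. The hypothesis then reduces to a diagonal condition: $\frac1n\sum_{i\ne i^*}(\partial_j\ell(\theta;z_i))^2\ge4v^2$ for all $i^*$, all $j$ and all $\theta\in\mathcal C$.

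## 3 Rates of convergence for private dropout

***Problem setting.*** We now consider convex GLMs. Define the empirical dropout objective and the true population risk by
$$\hat J(\theta)=\frac1n\sum_{i=1}^n\mathbb E_b\,\ell(\langle\theta,\tilde x_i\rangle;y_i),\qquad
\mathsf{Risk}(\theta)=\mathbb E_{(x,y)}\,\ell(\langle\theta,x\rangle;y).$$

**Theorem 9 (Excess risk).** *Under Assumption 1 there is a constant $C_1$ with the following property. Let $L=C_0\ln(np/\delta)$, $h=e^{-L/2}$, and*
$$n\ge\frac{2C_1pL^4}{\epsilon^2\Lambda^{3/2}} .$$

*(a) Take $q=1/2$, the largest $T$ allowed by (2), and $\eta=1/(8\beta\sqrt T)$. At every $D$ with $\Lambda(D)\ge\Lambda$, Algorithm 1 is $(\epsilon,\delta)$-private, and*
$$\mathbb E\hat J(\hat\theta)-\min_{\mathcal C}\hat J=O\left(\frac{\sqrt{p\ln(3/\delta)}}{\epsilon n\sqrt\Lambda}\right).$$

*(b) Let the feature domain be $\{\pm1/\sqrt p\}^p$, with $\Lambda=1/2$. Take $q=C_1pL^4/(\epsilon^2n)$, $T=\lceil2nL^3\rceil$ and $\eta=\sqrt n/(8\beta T)$. Algorithm 1 is $(\epsilon,\delta)$-differentially private. For i.i.d. records from any distribution on this domain,*
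$$\mathbb E\,\mathsf{Risk}(\hat\theta)-\min_{\mathcal C}\mathsf{Risk}=O\left(\frac1{\sqrt n}+\frac{L^4}{\epsilon^2n}\right).$$

For linear losses, $\hat J$ is the ordinary empirical risk. Bassily, Smith and Thakurta [4] proved that on the unit ball, with features in $\{\pm1/\sqrt p\}^p$ and $\delta=o(1/n)$, every private algorithm for linear losses has worst-case excess empirical risk $\Omega(\min\{1,\sqrt p/(\epsilon n)\})$. Part (a) is therefore optimal up to $\sqrt{\ln(1/\delta)}$, even among algorithms that add noise. In part (b), the first term is the usual non-private rate.

*Proof.* Both parameter choices satisfy (2) when $C_1$ is large, because $\ln(3/\delta)\le L$. Privacy follows from Theorem 3.

Rounding moves the model by at most $\sqrt p\,h\le1/n$, so it suffices to analyze $\theta_T$. The update is an unbiased gradient of $\hat J/4$. Lemma 11 in Appendix A gives
$$\mathbb E\hat J(\theta_T)-\min_{\mathcal C}\hat J=O\Big(\frac1{\eta T}+\eta\Big). \tag{15}$$
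This proves (a).

For (b), let $\mathsf{Risk}_q(\theta)=\mathbb E\,\ell(\langle\theta,\tilde x\rangle;y)$. Given $x$, the variable $\langle\theta,\tilde x\rangle$ has mean $\langle\theta,x\rangle$ and variance at most $2qR^2/p$. Convexity and smoothness give
$$0\le\mathsf{Risk}_q(\theta)-\mathsf{Risk}(\theta)\le\frac{\beta qR^2}p=O\Big(\frac{L^4}{\epsilon^2n}\Big). \tag{16}$$

Next we use the stability argument of [11]. Run the algorithm on two neighbors with the same indices and masks. By (7) with $J=0$, their distance can grow only when the differing record is selected. Hence $\mathbb E\|\theta_T-\theta_T'\|\le4\eta T/n$.

Each record's dropout loss is $2$-Lipschitz in $\theta$. Exchanging a training record with a fresh record therefore shows that
$$\mathbb E\big[\mathsf{Risk}_q(\theta_T)-\hat J(\theta_T)\big]\le8\eta T/n=O(1/\sqrt n). \tag{17}$$
Let $\theta^*$ minimize $\mathsf{Risk}$ over $\mathcal C$. Then $\mathbb E\min_{\mathcal C}\hat J\le\mathsf{Risk}_q(\theta^*)$. Combining this with (15)–(17) proves (b). $\blacksquare$

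### 3.1 Comparison to related work

***Dropout and privacy.*** The closest work is [14]. The diagonal statistic $\Lambda(D)$ and its use in propose-test-release come from that paper. Its GLM algorithm assumes strong convexity in the prediction, uses dropout to bound sensitivity, and obtains privacy from Gaussian output noise. We assume a nonvanishing slope instead, obtain privacy from the masks, and also treat non-convex networks.

Ermis and Cemgil [9] analyze Gaussian variants of dropout through their connection to additive noise and Langevin dynamics. Dong, Chen and Özgür [6] show that dropout amplifies the privacy of an algorithm that already adds Gaussian noise. To our knowledge, no earlier published guarantee covers the weights trained by Bernoulli dropout without additive noise.

***Intrinsic randomness.*** Hyland and Tople [13] study the intrinsic privacy of SGD empirically, using a Gaussian model of the trained weights. Gupta, Razaviyayn and Sharan [10] show that the randomness of projected zeroth-order gradient descent is not sufficient for privacy. Section 4 shows that on rank-deficient data, sampling records is not sufficient either.

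***Methods.*** Forcing two processes together and paying with a change of measure is a known technique for diffusions [3]. It also underlies privacy amplification by iteration [2, 15], where additive noise lets one run be shifted exactly onto the other. Masks permit no such shift. Definition 4 and Lemma 6 replace it with approximate corrections, and the decaying learning rate removes the remaining error. Geometrically decreasing steps appear in private optimization in [16], together with Gaussian noise.

## 4 Limits of dropout privacy

We show that early stopping and rounding are both necessary. Take the convex GLM with $\ell(u;y)=-u$, $\theta_1=0$ and schedule (1). Let $\mathcal C$ be a ball about the origin of radius at least $2\eta T$. Projection is then inactive during training, so
$$\theta_T=\sum_{t<T}\eta_t\,s_t\,\tilde x_{I_t}.$$
Here the $s_t$ are independent Bernoulli$(1/4)$ variables, the products of the hidden and output bits.

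**Theorem 10.** *Let $p$ be even, $T\ge n$ and $0\le q\le1/2$.*

*(a) If $h\le\eta/(200\sqrt p)$, there are neighbors with features in $\{\pm1/\sqrt p\}^p$ that can be distinguished from $\hat\theta$ alone with error probability $O\big((n+qn^2/p)/T\big)$.*

*(b) There are neighbors, each with $\Lambda(D)\ge1/2$, for which the laws of the unrounded iterate $\theta_T$ have total variation distance at least $1-e^{-(T-1)/(8n)}$.*

Part (a) shows that the upper limit in (2) has the right dependence on $n$, $p$ and $q$ for GLMs. It also shows that a constant number of passes destroys privacy if there is no input dropout ($q=0$), or if $n\le p$. Part (b) confirms the support objection of [14] at infinite precision.

*Proof.* (a) Choose orthogonal $x,x_*\in\{\pm1/\sqrt p\}^p$. Each data set contains $n-1$ copies of $x$, and its last record is $x_*$ or $-x_*$.

The statistic $\langle x_*,\theta_T\rangle$ is a sum of independent terms. Its mean is $\pm\sum_{t<T}\eta_t/(4n)$. This has absolute value at least $\eta T/(100n)$, because $\eta_t\ge\eta e^{-2}$ for $t\le T/2$. Its variance is at most $T\eta^2(2q/p+4/n)$.

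Rounding changes the statistic by at most $\eta/200\le\eta T/(200n)$. By Chebyshev's inequality, the sign of $\langle x_*,\hat\theta\rangle$ identifies the data set with the stated error.

(b) Let $D$ contain $n$ copies of $x$. Let $D'$ replace one copy by $ax$, where $a\in(0,1)$. Under $D$, the first coordinate of $\theta_T$ lies in a finite set $F$. Under $D'$, it has the form $v+aw$, where $(v,w)$ ranges over a finite set that does not depend on $a$.

For all but finitely many $a$, we have $v+aw\notin F$ whenever $w\ne0$. Fix such an $a$. The event $w\ne0$ occurs if the changed record is ever selected with $s_t=b_1=1$. Each step does this independently with probability at least $1/(8n)$. $\blacksquare$

## Appendix A: Convergence of the last iterate

We use the suffix-averaging argument of [17], in the weighted form found in [5], and check that schedule (1) loses no logarithmic factor.

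**Lemma 11.** *Let $F$ be convex on $\mathcal C$. Run projected SGD with unbiased gradients of norm at most $G$ and schedule (1). If $L\ge\max\{1,2\ln T\}$ and $T\ge8L^2$, then*
$$\mathbb EF(\theta_T)-\min_{\mathcal C}F=O\Big(\frac{R^2}{\eta T}+\eta G^2\Big).$$

*Proof.* Define
$$v_t=\mathbb EF(\theta_t)-\min_{\mathcal C}F,\qquad W_k=\sum_{t=k}^T\eta_t,\qquad\bar v_k=\frac1{W_k}\sum_{t=k}^T\eta_tv_t .$$
For any $\theta\in\mathcal C$ determined by the history before step $k$, telescoping squared distances gives
$$\sum_{t=k}^T\eta_t\,\mathbb E[F(\theta_t)-F(\theta)]\le\frac12\mathbb E\|\theta_k-\theta\|^2+\frac{G^2}2\eta_kW_k .$$
Taking $k=1$ and a minimizer $\theta$ gives $\bar v_1\le2R^2/W_1+G^2\eta/2$, where $W_1=\Omega(\eta T)$. Taking $\theta=\theta_k$ gives $v_k\ge\bar v_k-G^2\eta_k/2$.

Substitute the latter into $W_{k+1}\bar v_{k+1}=W_k\bar v_k-\eta_kv_k$ and sum over $k$. This yields
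$$v_T=\bar v_T\le\bar v_1+\frac{G^2}2\sum_{k<T}\frac{\eta_k^2}{W_{k+1}} .$$
It remains to show that the sum is $O(\eta)$.

If $1\le j\le\min\{T-k,\ Tu_k^2/4\}$, then $u_{k+j}\ge u_k/2$, and so $\eta_{k+j}\ge e^{-1/2}\eta_k$. Since $Tu_k^2\ge8$, it follows that
$$W_{k+1}\ge\tfrac12\eta_k\min\{T-k,\ Tu_k^2/8\}.$$
Therefore
$$\sum_{k<T}\frac{\eta_k^2}{W_{k+1}}\le2\eta\sum_{k<T}e^{-1/u_k}\Big(\frac8{Tu_k^2}+\frac1{T-k}\Big).$$
The first terms sum to at most $8$, because $e^{-1/u}\le u^2$. For the second terms there are two ranges.

- If $T-k\ge T/L$, then $e^{-1/u_k}\le u_k\le2(T-k)/T$. These terms sum to at most $2$.
- If $T-k<T/L$, then $e^{-1/u_k}\le e^{-L/2}\le1/T$. These terms sum to at most $1$.

The total is at most $22\eta$. $\blacksquare$
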